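\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\Cw}{\mathit{Cw}_5}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Ag}{\mathsf{H}}
\newcommand{\LCw}{\mathbf{Cw}_5}
\newcommand{\LA}{\mathbf{A}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Mul}{\mathit{Mul}}
\newcommand{\Prd}{\mathit{Prod}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\Cell}{\mathit{Cell}}

\title{The Decision Problem for `Commonly Knowing Whether'\\ over the Modal Cube}
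\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group commonly knows whether $\phi$, in the sense $\Cw$ of Fan, Grossi, Kooi, Su and Verbrugge, if every finite iteration of its members' `knowing whether' operators holds of $\phi$. We consider the language whose only modalities are these individual operators and $\Cw$. For every finite group of at least two agents, we determine over which of the fifteen frame classes of the modal cube it is decidable. Validity is $\Pi^1_1$-complete over $\cl{K4}$, $\cl{KD4}$, $\cl{KB}$ and $\cl{KDB}$, so these four logics have no recursive axiomatization. It is decidable over the other eleven classes, which include the class $\cl{KD45}$ of belief frames. Over $\cl{KD}$, decidability persists when we add `knowing that' and allow iteration along arbitrary regular languages.
\end{abstract}

\section{Introduction}

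Common knowledge of $\phi$ is an infinite conjunction: $K_{i_1}\cdots K_{i_n}\phi$ must hold for all sequences of agents. Its logic is nevertheless well behaved. The conjunction is a box for a reachability relation, and this gives decision procedures and complete axiomatizations under the usual assumptions on knowledge and belief~\cite{HM}.

An agent \emph{knows whether} $\phi$, written $\Kw_i\phi$, if all the worlds she considers possible agree on $\phi$; see~\cite{FWD} for the logic of this notion. Its iterations behave very differently from those of $K_i$. Hart, Heifetz and Samet~\cite{HHS} exploited their independence to construct continuum many states of knowledge.

Fan, Grossi, Kooi, Su and Verbrugge~\cite{FGKSV} proposed five definitions of `commonly knowing whether'. Three are abbreviations in the logic of common knowledge. Of the two defined by iteration, they study in detail
\[
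\Cw\phi\ =\ \bigwedge\{\Kw_{i_1}\cdots\Kw_{i_n}\phi\mid n\geq1,\ i_1,\dots,i_n\in\G\},
\]
which is modelled on the levels of knowledge of~\cite{PK}. Over reflexive frames it just says that $\phi$ or $\neg\phi$ is common knowledge, and axiomatizations over $\cl{S5}$ are given in~\cite{FGKSV} and by Herzig and Perrotin~\cite{HP}. Over arbitrary frames it is a new operator. It is not normal, it cannot be expressed by common knowledge, and on binary trees it tests the parity of the number of $\phi$-nodes on every layer~\cite{FGKSV}. Difficulties in proving completeness for it were already discussed by Su~\cite{Su}, and its axiomatization is among the problems left open in~\cite{FGKSV}. General logics of iteration offer no decision procedure: satisfiability is $\Sigma^1_1$-complete for iterated relativization~\cite{MM} and for iterated substitution~\cite{TGLL}.

We ask for which kinds of agents the logic of $\Kw_i$ and $\Cw$ can be axiomatized at all, and we answer this for the whole modal cube when there are at least two agents. The logic is $\Pi^1_1$-complete over $\cl{K4}$, $\cl{KD4}$, $\cl{KB}$ and $\cl{KDB}$, and decidable over the other eleven classes. Thus, for agents with consistent beliefs, it is decidable without introspection, highly undecidable with positive introspection, and decidable again with full introspection.

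The main tool for decidability is that, over serial frames, one can change the truth value of a single long iteration $\Kw_{i_1}\cdots\Kw_{i_n}\phi$ without changing any of the others. The lower bound uses $\Cw$ to test the equality of two infinite sets of machine configurations.

Section~\ref{sec.def} states the main theorem and deals with the easy cases. Section~\ref{sec.serial} proves decidability over serial frames, and Section~\ref{sec.eucl} transfers it to Euclidean frames. Section~\ref{sec.hard} proves the lower bound. Section~\ref{sec.concl} lists some remaining questions.

\section{Definitions and the Main Result}\label{sec.def}

We fix a countably infinite set of variables and a finite set $\G$ of agents with $|\G|\geq2$. The language of~\cite[Section~5]{FGKSV} is
\[
\LCw\qquad \phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\Kw_i\phi\mid\Cw\phi\qquad(i\in\G).
\]
A model is a tuple $\M=\langle W,\{R_i\mid i\in\G\},V\rangle$, and $R_i(w)$ is the set of $i$-successors of $w$. The usual box and diamond are written $K_i$ and $\hat K_i$. They do not belong to $\LCw$.

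\begin{definition}
We have $w\vDash\Kw_i\phi$ iff all worlds of $R_i(w)$ agree on $\phi$, and $w\vDash\Cw\phi$ iff $w\vDash\Kw_{i_1}\cdots\Kw_{i_n}\phi$ for all $i_1\cdots i_n\in\G^+$. Put $\nabla_i\phi:=\neg\Kw_i\phi$ and $\nabla_{i_1\cdots i_n}\phi:=\nabla_{i_1}\cdots\nabla_{i_n}\phi$, with $\nabla_\epsilon\phi:=\phi$ for the empty word $\epsilon$. The \emph{$\phi$-trace} of $w$ is
\[
\tau_\phi(w):=\{s\in\G^*\mid w\vDash\nabla_s\phi\}.
\]
\end{definition}

We also apply $\nabla_s$ to sets of worlds, treating them as variables. As $\Kw_i\phi$ and $\Kw_i\neg\phi$ are equivalent, the following is immediate. We use it throughout.

\begin{proposition}
$w\vDash\Cw\phi$ iff $\tau_\phi(w)\subseteq\{\epsilon\}$ iff, for each $i$, all $i$-successors of $w$ have the same $\phi$-trace.
\end{proposition}

In the name of a frame class, $\cl D$, $\cl T$, $\cl B$, $\cl 4$ and $\cl 5$ require every $R_i$ to be serial, reflexive, symmetric, transitive and Euclidean, respectively. The classes $\cl{S4}$ and $\cl{S5}$ are as usual.

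\begin{theorem}\label{th.main}
For $2\leq|\G|<\omega$, the validity problem of $\LCw$ is
\begin{enumerate}
\item decidable over $\cl K$, $\cl{KD}$, $\cl{K5}$, $\cl{KD5}$, $\cl{K45}$ and $\cl{KD45}$;
\item decidable over $\cl T$, $\cl{TB}$, $\cl{S4}$, $\cl{S5}$ and $\cl{KB5}$;
\item $\Pi^1_1$-complete over $\cl{K4}$, $\cl{KD4}$, $\cl{KB}$ and $\cl{KDB}$.
\end{enumerate}
\end{theorem}

We begin with an observation familiar from non-contingency logic~\cite{Hum,FWD}.

\begin{proposition}\label{prop.loops}
A class of the cube and the subclass of its serial frames validate the same $\LCw$-formulas.
\end{proposition}

\begin{proof}
Add an $i$-loop at each world without $i$-successors. All formulas $\Kw_i\phi$ remain true there, so no $\LCw$-formula changes its value anywhere. Symmetry, transitivity and the Euclidean property are preserved.
\end{proof}

Item 2 now follows from the collapse noted in~\cite{FGKSV}. In a reflexive model, the successors of a $\Cw\phi$-world have its $\phi$-trace, so they satisfy $\Cw\phi$ too. Hence $\Cw\phi$ says that all reachable worlds agree on $\phi$. The four reflexive logics therefore embed in propositional dynamic logic with converse, which is decidable~\cite{Vardi}: interpret $R_i$ as the appropriate closure of an atomic program. The serial $\cl{KB5}$-frames are the $\cl{S5}$-frames.

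All our formulas translate into $L_{\omega_1\omega}$, so satisfiable formulas have countable models in the same class. Satisfiability thus asserts the existence of a model on a subset of $\Nat$, together with a truth assignment obeying arithmetical clauses. This gives the upper bound in item 3. By Prop.~\ref{prop.loops}, it remains to prove decidability over $\cl{KD}$, $\cl{KD5}$ and $\cl{KD45}$, and hardness over $\cl{KD4}$ and $\cl{KDB}$.

\section{$\LCw$ over Serial Frames}\label{sec.serial}

The Euclidean case will need a richer language. Let $\Ag$ be any finite nonempty set of agents, and put $R_B:=\bigcup_{i\in B}R_i$ for $B\subseteq\Ag$.

\begin{definition}
The language $\LA$ is given by $\phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid K_i\phi\mid A_{B,L}\phi$, where $i\in\Ag$, $\emptyset\neq B\subseteq\Ag$, and $L\subseteq\Ag^*$ is a regular language given by a finite automaton. We read $\Kw_i\phi$ as $K_i\phi\vee K_i\neg\phi$, and define
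\[
w\vDash A_{B,L}\phi\iff\text{for every $s\in L$, all worlds of $R_B(w)$ agree on $\nabla_s\phi$.}
\]
For finite $L$, we regard $A_{B,L}\phi$ as an abbreviation written with the $K_i$. The \emph{depth} $d(\phi)$ is the nesting depth of the $K_i$, where $A_{B,L}\psi$ with $L$ infinite counts as a variable, of depth $0$.
\end{definition}

For $\Ag=\G$, the formula $\Cw\phi$ is equivalent to $\bigwedge_iA_{\{i\},\G^*}\phi$.

\begin{theorem}\label{th.serial}
Satisfiability of $\LA$-formulas over serial frames is decidable.
\end{theorem}

In this section a \emph{world} is a pointed serial model, and $\equiv$ is equivalence over serial frames. Let $o$ be a single point with a loop for every agent and all variables false. For a world $u$ and a nonempty set $X$ of worlds, $u[i,X]$ is a fresh root with the valuation of $u$, the $j$-successors of $u$ for $j\neq i$, and the members of $X$ as its $i$-successors.

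\subsection{Independence of Iterations}

Call $\alpha$ \emph{contingent} if both $\alpha$ and $\neg\alpha$ are satisfiable. A \emph{$\nabla$-formula} is a formula $\nabla_i\alpha$. It is false at $o$, and it is satisfiable iff $\alpha$ is contingent. So if $\alpha$ is contingent, every $\nabla_s\alpha$ is contingent.

\begin{lemma}\label{le.cancel}
Let $\alpha$ and $\beta$ be contingent.
\begin{enumerate}
\item If $\nabla_i\alpha$ entails $\nabla_j\beta$, then $i=j$, and $\alpha\equiv\beta$ or $\alpha\equiv\neg\beta$. In particular $\nabla_i\alpha\equiv\nabla_j\beta$.
\item If $\nabla_s\alpha\equiv\nabla_t\beta$ and $|s|\leq|t|$, then $t=sr$ for some $r$, and $\alpha\equiv\nabla_r\beta$ or $\alpha\equiv\neg\nabla_r\beta$. The first alternative holds if $\alpha$ and $\beta$ are $\nabla$-formulas.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever $u\vDash\alpha$ and $v\nvDash\alpha$, the world $o[i,\{u,v\}]$ satisfies $\nabla_i\alpha$, and hence $\nabla_j\beta$. So $j=i$, and all such $u,v$ disagree on $\beta$. This gives item 1. For item 2, cancel the letters of $s$ one at a time. No $\nabla$-formula is equivalent to the negation of another, since both fail at $o$.
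\end{proof}

\begin{definition}
Let $\beta$ be contingent and let $i_1,i_2,\dots$ be agents. Put $e_0:=\beta$ and $e_n:=\nabla_{i_n}e_{n-1}$. Let $F_n$ be a set of worlds falsifying $e_n$ which represents every complete $\LA$-theory of such a world. Choose $v_0^0\nvDash\beta$ and $v_0^1\vDash\beta$, and put
\[
v_n^x:=o[i_n,\{v_{n-1}^x\}\cup F_{n-1}]\qquad(x=0,1).
\]
We call $(v_n^0,v_n^1)$ a \emph{wire} for $e_n$. By induction, $v_n^x\vDash e_n$ iff $x=1$.
\end{definition}

\begin{lemma}\label{le.wire}
Let $\alpha$ be an $\LA$-formula.
\begin{enumerate}
\item For $n\geq2$, the two worlds of a wire for $e_n$ agree on $\nabla_i\nabla_j\alpha$, unless $\nabla_i\nabla_j\alpha\equiv e_n$.
\item For $n\geq d(\alpha)+2$, they agree on $\alpha$. Hence, if $\beta$ is contingent and $|s|\geq d(\alpha)+2$, neither $\alpha$ nor $\neg\alpha$ is equivalent to $\nabla_s\beta$.
\item If $\alpha$ is contingent and $s\neq t$, then $\nabla_s\alpha\not\equiv\nabla_t\alpha$.
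\end{enumerate}
\end{lemma}

\begin{proof}
For $n\geq2$ we have
\begin{quote}
$(\ast)$ every satisfiable $\nabla$-formula $\gamma\not\equiv e_{n-1}$ takes both truth values on $F_{n-1}$.
\end{quote}
Indeed, $\gamma$ does not entail $e_{n-1}$ by Lemma~\ref{le.cancel}, and $o$ falsifies both formulas.

For item 1, both worlds falsify $\nabla_i\nabla_j\alpha$ if $i\neq i_n$ or $\nabla_j\alpha$ is unsatisfiable. Otherwise $\nabla_j\alpha\equiv e_{n-1}$, or both worlds satisfy $\nabla_i\nabla_j\alpha$ by $(\ast)$.

Next, item 2 for $\alpha$ implies item 3 for $\alpha$. If item 3 failed, Lemma~\ref{le.cancel} would make $\alpha$ or $\neg\alpha$ equivalent to $\nabla_r\alpha$ with $r\neq\epsilon$, and so to $\nabla_{r^k}\alpha$ for every $k\geq1$.

We prove item 2 by induction on $\alpha$, for all wires at once. Variables and Boolean connectives are clear. The case of $K_i$ holds because the successor sets differ only in $v^0_{n-1}$ versus $v^1_{n-1}$. Consider $A_{B,L}\psi$ with $L$ infinite and $n\geq2$. If $i_n\notin B$, the two worlds have the same $B$-successors. If $\psi$ is not contingent, the formula is valid. Otherwise item 3 for $\psi$ gives a nonempty $s\in L$ with $\nabla_s\psi\not\equiv e_{n-1}$, and both worlds falsify $A_{B,L}\psi$ by $(\ast)$.
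\end{proof}

\subsection{Changing a Single Iteration}

\begin{definition}
For a sequence $\beta_1,\dots,\beta_m$ of satisfiable $\nabla$-formulas, let $\LA_l$ consist of the formulas built from variables and formulas $A_{B,L}\beta_k$ with $k\leq l$ by Boolean connectives and the $K_i$. The formula $\nabla_s\beta_l$ is a \emph{coordinate} of $\beta_l$, of \emph{length} $|s|$. The sequence is a \emph{basis} if $\beta_l\in\LA_{l-1}$ for each $l$, and distinct pairs $(s,l)$ give inequivalent coordinates.
\end{definition}

Fix a basis with $m\geq1$ and a finite subformula-closed set $\Sigma\subseteq\LA_{m-1}$ containing all the $\beta_l$. List $\Sigma$ so that subformulas come first, and let the \emph{rank} of a member be its position. Let $\Gamma$ be the disjoint union of $\Sigma$ and the set of coordinates of positive length. The coordinates of $\beta_l$ get the rank of $\beta_l$. Let $\Gamma^-$ be $\Gamma$ without the positive-length coordinates of $\beta_m$. The semantics gives two dependence properties.
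\begin{itemize}
\item[(D1)] The value of $\alpha\in\Sigma$ at a world is determined by the valuation there and by the sets of truth assignments that its $i$-successors ($i\in\Ag$) give to the members of $\Gamma^-$ of rank smaller than that of $\alpha$.
\item[(D2)] The value of a coordinate $\nabla_i\gamma$ of positive length is determined by the set of values of $\gamma$ at the $i$-successors.
\end{itemize}

The next lemma is the heart of the proof. We first change the chosen coordinate at the price of finitely many unwanted changes, and then cancel these one by one on the way to the root.

\begin{lemma}\label{le.flip}
From the basis and $\Sigma$ one can compute $N\geq1$ such that, for every world $u$ and every $s$ with $|s|\geq N$, some world disagrees with $u$ on $\nabla_s\beta_m$ and agrees with $u$ on the rest of $\Gamma$.
\end{lemma}

\begin{proof}
Write $s=\cdots i_2i_1$ and $e_n:=\nabla_{i_n\cdots i_1}\beta_m$. Let $J\subseteq\Gamma\setminus\{e_n\}$ be finite. An \emph{$(n,J)$-pair for $u$} is a pair $(u^0,u^1)$ of worlds which agree with each other on $\Gamma\setminus\{e_n\}$, and with $u$ on $\Gamma\setminus(J\cup\{e_n\})$. It is a \emph{switch} if $u^0\nvDash e_n$ and $u^1\vDash e_n$. Note that $(u,u)$ is a pair for $u$, and that if $(u^0,u^1)$ is a pair for $u$, so is every $(u^x,u^y)$.

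Let $P(n,J)$ say that every world has an $(n,J)$-switch. It suffices to prove $P(|s|,\emptyset)$, since one member of such a switch is the required world.

\medskip\noindent\emph{Step 1: a first switch.} Let $n:=\max_{\alpha\in\Sigma}d(\alpha)+4$, and let $J$ consist of $\Sigma$ and the coordinates of length at most $3$. We prove $P(n,J)$.

For a coordinate $\gamma=\nabla_i\gamma'$ of length at least $3$, take a wire $(v^0,v^1)$ for $\gamma'$ and put $1_\gamma:=o[i,\{v^0,v^1\}]$. Since the $\beta_l$ are $\nabla$-formulas, Lemma~\ref{le.wire}.1 shows that $v^0$ and $v^1$ agree on all coordinates of positive length except $\gamma'$. So $\gamma$ is the only coordinate of length at least $2$ that is true at $1_\gamma$.

For $\gamma=e_{n-1}$, the worlds $v^0,v^1$ also agree on $\Sigma$, by Lemma~\ref{le.wire}.2. Put $z^x:=o[i_{n-1},\{v^0,v^x\}]$. Then $z^1=1_{e_{n-1}}$, the world $z^0$ falsifies all coordinates, and the two agree on $\Gamma\setminus\{e_{n-1}\}$ by (D1) and (D2).

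Given $u$, let $u^x$ be a fresh root with all variables false and the following $j$-successors: the world $o$; each $1_\gamma$ such that $u\vDash\nabla_j\gamma$ and $\nabla_j\gamma\neq e_n$; and, if $j=i_n$, the world $z^x$. A coordinate $\nabla_j\gamma$ of length at least $4$ holds at $u^x$ iff some $j$-successor satisfies $\gamma$. So $u^x$ agrees with $u$ outside $J\cup\{e_n\}$, and satisfies $e_n$ iff $x=1$. By (D1) and (D2), $u^0$ and $u^1$ agree outside $e_n$.

\medskip\noindent\emph{Step 2: moving up.} Let $i:=i_{n+1}$, and call the $i$-successors of $u$ its \emph{children}. Put
\[
J^+:=\{\nabla_i\gamma\mid\gamma\in J\text{ is a coordinate}\}\cup\{\alpha\in\Sigma\mid\alpha\text{ has larger rank than some member of }J\}.
\]
Choose one or more $(n,J)$-pairs for each child. Let $X^x$ collect their $x$-th members, and put $u^x:=u[i,X^x]$. By (D1) and (D2), $(u^0,u^1)$ is an $(n+1,J^+)$-pair for $u$. We call it the \emph{graft} of the chosen pairs.

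Given a switch $(c^0,c^1)$ for each child $c$, the \emph{standard graft} uses the pairs $(c^0,c^0)$ and $(c^0,c^1)$. It is a switch, because by seriality $u$ has a child. Hence $P(n,J)$ implies $P(n+1,J^+)$.

\medskip\noindent\emph{Step 3: cancelling one coordinate.} Assume $P(n,J_0)$, and let $\gamma_0\in J_0$ be a coordinate. Put $J_{h+1}:=J_h^+$ and $\gamma_{h+1}:=\nabla_{i_{n+h+1}}\gamma_h$. We prove $P(n+3,J_3\setminus\{\gamma_3\})$.

At \emph{level} $h$, pairs and switches refer to $(n+h,J_h)$, and children are $i_{n+h}$-successors, considered at level $h-1$. By Step 2, switches exist at every level. The \emph{colour} of a world at level $h$ is the value of $\gamma_h$ there, and the colour of a pair is the common colour of its members. A graft has colour $1$ iff pairs of both colours are used. We must give every world at level $3$ a switch of its own colour.

(i) \emph{At levels $h\geq1$, a world $u$ of colour $1$ has a switch of colour $1$.} Choose a switch $(c^0,c^1)$ for each child $c$. If both colours occur among these switches, take the standard graft. Otherwise, since $u$ has children of both colours, some child $c_*$ differs in colour from all the chosen switches. Let $x$ be the value of $e_{n+h-1}$ at $c_*$. Graft $(c_*,c_*)$ and the pairs $(c^x,c^{1-x})$ for all children $c$. The result has colour $1$. The first members of these pairs agree on $e_{n+h-1}$ and the second members do not, so it is a switch.

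Now let $u$ have colour $0$ at a level $h\geq2$. If all its children have switches of colour $1$, their standard graft is a switch of colour $0$. Call this the easy case. Otherwise some child $c_*$ has no such switch, and so has a switch $(c_*^0,c_*^1)$ of colour $0$. By (i), $c_*$ has colour $0$. Since $u$ has colour $0$, all its children then have colour $0$.

(ii) \emph{At level $2$, a world of colour $0$ has a pair of colour $0$ whose members both satisfy $e_{n+2}$.} In the easy case, take the second member of the switch twice. Otherwise graft $(c_*^0,c_*^0)$, $(c_*^1,c_*^1)$ and the pairs $(c,c)$ for all children $c$.

(iii) \emph{At level $3$, a world of colour $0$ has a switch of colour $0$.} Outside the easy case, take for every child the pair given by (ii), add $(c_*^1,c_*^0)$, and graft. All these pairs have colour $0$. All their first members satisfy $e_{n+2}$, while their second members disagree on it.

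Claims (i) and (iii) complete Step 3.

\medskip\noindent\emph{Step 4: termination.} Suppose that $P(n,J)$ holds with $J\neq\emptyset$, and let $k$ be the least rank in $J$. The set $J^+$ has no members of smaller rank, and its members of rank $k$ are the images of the coordinates of rank $k$ in $J$. So in three moves we can reduce the number of members of rank $k$: by Step 3 if one of them is a coordinate, and by Step 2 otherwise. Rank $k$ is therefore cleared for good within $3|J|$ moves.

Each move increases $|J|$ by at most $|\Sigma|$, and there are $|\Sigma|$ ranks. Starting from Step 1, we thus reach $P(n,\emptyset)$ with $n$ at most some computable $N$ that does not depend on $s$. If $|s|\geq N$, Step 2 then gives $P(|s|,\emptyset)$.
\end{proof}

\begin{lemma}\label{le.realize}
Let $N$ be as in Lemma~\ref{le.flip}. If $Y\subseteq\Ag^*$ agrees with $\tau_{\beta_m}(u)$ on the words of length less than $N$, then some world agrees with $u$ on $\Gamma^-$ and has $\beta_m$-trace $Y$.
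\end{lemma}

\begin{proof}
Call such a pair $(u,Y)$ a \emph{request}. Finitely many applications of Lemma~\ref{le.flip} give a world $\hat u$ which agrees with $u$ on $\Gamma^-$, and whose $\beta_m$-trace agrees with $Y$ on the words of length at most $N$.

We build a serial tree of requests, starting from the given one. The node $(u,Y)$ has the valuation of $\hat u$. For each $i$-successor $c$ of $\hat u$, it has the two $i$-successors
\[
(c,Y_c)\quad\text{and}\quad(c,\,Y_c\cup\{s\mid |s|\geq N,\ is\in Y\}),\qquad\text{where }Y_c:=\{s\in\tau_{\beta_m}(c)\mid|s|<N\}.
\]
By (D1), (D2) and induction on rank and then on length, every node $(u,Y)$ agrees with $\hat u$, and so with $u$, on $\Gamma^-$.

We show by induction on $|t|$, for all nodes at once, that $(u,Y)\vDash\nabla_t\beta_m$ iff $t\in Y$. For $t=\epsilon$, use $\beta_m\in\Sigma$. For $t=is$ with $|s|<N$, the $i$-successors give $\nabla_s\beta_m$ the same values as those of $\hat u$ do. For $t=is$ with $|s|\geq N$, the successors of the first kind falsify $\nabla_s\beta_m$, and those of the second kind satisfy it iff $t\in Y$.
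\end{proof}

\subsection{Decidability}

We use Rabin's theorem that monadic second-order satisfiability over countable labelled trees is decidable~\cite{Rabin}, though only for trees of bounded height.

\begin{lemma}\label{le.elim}
Given a basis $\beta_1,\dots,\beta_m$ and $\theta\in\LA_m$, one can decide whether $\theta$ is satisfiable.
\end{lemma}

\begin{proof}
For $m=0$ this is the basic modal logic $\cl{KD}$. For $m>0$ we compute an equisatisfiable formula of $\LA_{m-1}$. Put $\beta:=\beta_m$ and $D:=d(\theta)+1$. Take $\Sigma$ as above, containing also the variables of $\theta$ and its subformulas $A_{B,L}\beta_l$ with $l<m$. From now on, $(B,L)$ ranges over the pairs with $L$ infinite such that $A_{B,L}\beta$ occurs in $\theta$. No such occurrence lies inside another $A$-operator.

Put words $r,r'$ in the same \emph{class} if $tr\in L\Leftrightarrow tr'\in L$ for all these $L$ and all $t$ with $|t|<D$. There are finitely many classes, and they are effectively regular. Choose $N$ at least as large as in Lemma~\ref{le.flip}, and so large that every word of length at least $N$ lies in an infinite class.

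Take fresh variables $q_{B,L}$. Obtain $\theta'\in\LA_{m-1}$ from $\theta$ by replacing each occurrence of $A_{B,L}\beta$ that lies under exactly $k$ boxes by
\[
A_{B,L_k}\beta\wedge q_{B,L},\qquad\text{where }L_k:=\{s\in L\mid|s|<D-k-1+N\}.
\]

Consider trees of height $D$ in which each node of depth less than $D$ has successors for all agents and carries values for the $q_{B,L}$. Let $|r|\geq N$, and let $X$ be a set of nodes of depth $D$. Say that $(r,X)$ \emph{violates} $(B,L)$ at a node $x$ of depth $k<D$ if, for some $t$ with $|t|=D-k-1$ and $tr\in L$, the $B$-successors of $x$ disagree on $\nabla_tX$. This depends on $r$ only through its class. In a tree model, let $X_r$ be the set of nodes of depth $D$ satisfying $\nabla_r\beta$. Then, for $x$ of depth $k<D$,
\begin{equation}\label{eq.split}
x\vDash A_{B,L}\beta\iff x\vDash A_{B,L_k}\beta\text{ and no $(r,X_r)$ with $|r|\geq N$ violates $(B,L)$ at $x$.}
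\end{equation}
Call a tree \emph{good} if, whenever $q_{B,L}$ is false at $x$, some $(r,X)$ violates $(B,L)$ at $x$ and violates no $(B',L')$ at any node where $q_{B',L'}$ is true. Goodness is a monadic second-order property. So we can compute the disjunction $\chi$ of those complete modal types of depth $D-1$ in the $q_{B,L}$ that hold at the root of some countable good tree. We claim that $\theta$ and $\theta'\wedge\chi$ are equisatisfiable.

In a countable tree model of $\theta$, make $q_{B,L}$ true at $x$ iff no $(r,X_r)$ violates $(B,L)$ at $x$. The nodes of depth at most $D$ form a good tree, and the root satisfies $\theta'$ by~\eqref{eq.split}.

Conversely, take a countable model of $\theta'\wedge\chi$ and a countable good tree of the same type. Unravel both, copying every successor countably infinitely often. This preserves goodness, since the sets $X$ can be pulled back. Up to depth $D$, the two results are isomorphic as $q$-labelled trees. So $\theta'$ has a countable tree model whose top part is good.

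Choose a witness $(r_n,X^n)$ for each of the countably many instances of goodness. The relevant classes are infinite, so we may take the $r_n$ pairwise distinct. By Lemma~\ref{le.realize}, replace each node $u$ of depth $D$ by a world that agrees with it on $\Gamma^-$ and has $\beta$-trace
\[
\{r\in\tau_\beta(u)\mid|r|<N\}\cup\{r_n\mid u\in X^n\}.
\]
By (D1) and (D2), a node of depth $k<D$ keeps its values on $\Gamma^-$ and on each $A_{B,L_k}\beta$. We now have $X_{r_n}=X^n$, and $X_r=\emptyset$ for the other $r$ of length at least $N$. The empty set violates nothing. So $q_{B,L}$ expresses exactly the last condition of~\eqref{eq.split}, and the root satisfies $\theta$.
\end{proof}

\begin{lemma}\label{le.extend}
Given a basis $\beta_1,\dots,\beta_m$ and a formula $A_{B,L}\phi$ with $\phi\in\LA_m$, one can compute a basis $\beta_1,\dots,\beta_{m'}$ extending it and a formula of $\LA_{m'}$ equivalent to $A_{B,L}\phi$.
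\end{lemma}

\begin{proof}
By Lemma~\ref{le.elim}, equivalence is decidable in $\LA_m$. If $\phi$ is not contingent, return $\top$. Otherwise choose $n\geq1$ with $n\geq d(\beta_l)+2$ for all $l$. Writing $L/t:=\{s\mid st\in L\}$, we have
\[
A_{B,L}\phi\ \equiv\ A_{B,\{s\in L\,\mid\,|s|<n\}}\phi\ \wedge\bigwedge_{|t|=n}A_{B,L/t}\nabla_t\phi .
\]
For each $\gamma=\nabla_t\phi$ with $|t|=n$, test whether $\gamma\equiv\nabla_r\beta_l$ for some $l\leq m$ and some $r$. By Lemma~\ref{le.wire}.2, only $|r|\leq d(\gamma)+1$ needs to be tried. If the test succeeds, replace the corresponding conjunct by $A_{B,(L/t)r}\beta_l$. If it fails, append $\gamma$ to the sequence.

The coordinates of the appended formulas are pairwise inequivalent by Lemma~\ref{le.wire}.3. Suppose that a coordinate of an appended $\gamma=\nabla_t\phi$ is equivalent to a coordinate of $\beta_l$ with $l\leq m$. By Lemma~\ref{le.cancel}.2, either $\gamma\equiv\nabla_r\beta_l$ or $\beta_l\equiv\nabla_{rt}\phi$ for some $r$. The test excludes the former. Lemma~\ref{le.wire}.2 and the choice of $n$ exclude the latter. So the extended sequence is a basis.
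\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.serial}]
Start with the empty basis. Rewrite the $A$-subformulas from the inside out by Lemma~\ref{le.extend}, and then apply Lemma~\ref{le.elim}.
\end{proof}

\section{$\LCw$ over Euclidean Frames}\label{sec.eucl}

In basic doxastic logic, introspection is irrelevant to formulas in which the agents alternate, and every formula has an alternating equivalent over $\cl{K45}$; see Ding, Holliday and Zhang~\cite{DHZ} and the earlier work they cite. We adapt this normal form and their alternating unravelling to $\LA$.

\begin{theorem}\label{th.eucl}
Over $\cl{KD5}$ and over $\cl{KD45}$, satisfiability is decidable for $\LCw$, and also for its extension by the operators $K_i$.
\end{theorem}

\begin{proof}
For $\cl{KD45}$, put $B_i:=\{i\}$. For $\cl{KD5}$, take a new agent $i'$ for each $i\in\G$, put $B_i:=\{i,i'\}$, and expand every $\cl{KD5}$-model by $R_{i'}:=R_i\circ R_i$. Let $\Ag:=\bigcup_iB_i$, and write $K_B$ for the box of $R_B$. In both cases the Euclidean property gives
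\begin{equation}\label{eq.eucl}
R_i(v)=R_{B_i}(v)=R_{B_i}(w)\qquad\text{whenever }v\in R_i(w).
\end{equation}

We define two notions by simultaneous induction. A formula is \emph{$i$-free} if it is a Boolean combination of variables and $j$-formulas with $j\neq i$. For $B\in\{\{i\},B_i\}$, the formula $K_B\alpha$ is an \emph{$i$-formula} if $\alpha$ is $i$-free, and $A_{B,L}\alpha$ is an \emph{$i$-formula} if $L\subseteq\G^*$ and $\nabla_s\alpha$ is $i$-free for all $s\in L$. An \emph{alternating} formula is a Boolean combination of variables and $i$-formulas for arbitrary $i\in\G$.

We first compute, by recursion, an alternating equivalent of each formula over the expanded models. Let $\alpha$ be alternating, and let $\gamma_1,\dots,\gamma_k$ be the $i$-formulas among its Boolean components. Let $\gamma_l^+$ be $\gamma_l$ with its outer index $B$ replaced by $B_i$. By~\eqref{eq.eucl}, $\gamma_l$ holds at an $i$-successor of $w$ iff $\gamma_l^+$ holds at $w$. Distinguish cases on the values of the $\gamma_l^+$, and substitute these values for the $\gamma_l$ in $\alpha$. This turns $K_i\alpha$ into a Boolean combination of $i$-formulas. Likewise $\nabla_i\alpha$ is equivalent to a Boolean combination $\delta_i$ of $i$-formulas.

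By~\eqref{eq.eucl} again, $\nabla_s\alpha$ is unsatisfiable if $s$ has two equal adjacent letters. Let $L_{ij}$ be the regular set of those $s\in\G^*$ for which $isj$ has no two equal adjacent letters. Then $\Cw\alpha$ is equivalent to the alternating formula
\[
\bigwedge_{j\in\G}\neg\delta_j\ \wedge\bigwedge_{i,j\in\G}A_{\{i\},L_{ij}}\delta_j .
\]

By Theorem~\ref{th.serial}, it now suffices to show that an alternating formula true at a world $w$ of an arbitrary serial $\Ag$-model is satisfiable in our class. Take as worlds the finite labelled paths from $w$ in which no two consecutive labels lie in the same $B_i$. Each path has the valuation of its endpoint. Call a path $x$ \emph{$i$-open} if it is empty or its last label is outside $B_i$. For such $x$, let $X_i(x)$ be the set of its one-step extensions with a label in $B_i$. Let $R'_i(x)$ consist of the extensions with label $i$, and put $R'_i(y):=X_i(x)$ for all $y\in X_i(x)$.

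Each $R'_i$ is serial and Euclidean, and it is transitive if $B_i=\{i\}$. In the expanded model, $R'_{B_i}(x)=X_i(x)$ for $i$-open $x$. The members of $X_i(x)$ are $j$-open for every $j\neq i$. By induction on the definition above, an $i$-open path therefore agrees with its endpoint on all $i$-formulas. Hence the empty path agrees with $w$ on all alternating formulas.
\end{proof}

\section{$\LCw$ over Transitive and Symmetric Frames}\label{sec.hard}

\begin{theorem}\label{th.hard}
For $|\G|\geq2$, satisfiability of $\LCw$-formulas is $\Sigma^1_1$-hard over $\cl{KD4}$ and over $\cl{KDB}$.
\end{theorem}

We treat the two classes together. Fix distinct agents $a,b$. Let $\kappa:=1$ in the transitive case and $\kappa:=2$ in the symmetric case.

\subsection{Recovering Boxes}

The \emph{sites} of a world are the worlds reachable from it in $1+\kappa n$ steps of $R_a$, for some $n\geq0$. Let $O\alpha$ say that $\alpha$ holds at all sites. A \emph{positive} formula is one built from $\LCw$-formulas by $\wedge$, $\vee$, $K_c$, $\hat K_c$ ($c\in\G$) and $O$. The treatment of $K_c$ in the next proof is the almost-definability schema of~\cite{FWD}.

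\begin{lemma}\label{le.positive}
Over each of the two classes, one can compute from a positive formula $\theta$ an equisatisfiable $\LCw$-formula $\theta^\circ$.
\end{lemma}

\begin{proof}
The translation fixes $\LCw$-formulas and commutes with $\wedge$ and $\vee$. For a fresh variable $\rho$, put
\begin{align*}
(K_c\alpha)^\circ&:=\nabla_c\rho\wedge\Kw_c\alpha^\circ\wedge\Kw_c(\rho\vee\alpha^\circ),\\
(\hat K_c\alpha)^\circ&:=\nabla_c\rho\wedge\neg\bigl(\Kw_c\alpha^\circ\wedge\Kw_c(\rho\vee\neg\alpha^\circ)\bigr).
\end{align*}
These are equivalent to $\nabla_c\rho\wedge K_c\alpha^\circ$ and $\nabla_c\rho\wedge\hat K_c\alpha^\circ$. In the transitive case $O$ is $K_a$. In the symmetric case, take a fresh variable $\ell$ for each occurrence of $O$, and put
\[
\eta:=\ell\to\bigl(\alpha^\circ\wedge(K_aK_a\ell)^\circ\bigr),\qquad(O\alpha)^\circ:=\Cw\eta\wedge\bigl(K_a(\ell\wedge\eta\wedge\Cw\eta)\bigr)^\circ .
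\]

We check by induction that $\theta^\circ$ entails $\theta$. Only the last clause needs an argument. Let $y_0\vDash(O\alpha)^\circ$, and let $y_0,y_1,\dots$ be an $a$-path. If $k\geq1$ and $y_k\vDash\Cw\eta$, then by symmetry $y_{k-1}$ and $y_{k+1}$ have the same $\eta$-trace. So all $y_k$ satisfy $\Cw\eta$, and those with odd $k$ satisfy $\eta$. As $y_1\vDash\ell$, the latter all satisfy $\ell$ and $\alpha^\circ$.

Conversely, take a model of $\theta$. Replace each world by two copies, relating copies whenever their originals are related. This preserves the frame class and the truth of $\theta$. Make $\rho$ true at exactly one copy of each world, so that every $\nabla_c\rho$ holds everywhere. Make the variable $\ell$ of $O\alpha$ true at those worlds from which every $a$-path of even length ends in an $\alpha$-world. By induction, each $\eta$ is true everywhere, and each positive subformula has the same extension as its translation.
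\end{proof}

\subsection{Describing a Machine}

A \emph{machine} has three counters, finitely many states including an initial state $q_0$, and finitely many instructions $(q,\mathit{op},j,q')$. Such an instruction leads from state $q$ to state $q'$ and acts on counter $j$. The operation \emph{inc} adds one, \emph{dec} subtracts one and requires a positive value, and \emph{zero} requires the value zero. The operation \emph{guess}, allowed only for $j=1$, assigns an arbitrary natural number.

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a run from zero counters that visits its initial state infinitely often~\cite{AH}. Simulate such a machine on counters 2 and 3, guess counter 1 at each visit to the initial state, and decrement it before each simulated step. This shows that it is $\Sigma^1_1$-hard to decide whether one of our machines has an infinite run from $(q_0,0,0,0)$. Fix such a machine.

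We code numbers by words. Put
\[
D_n:=\nabla_b\nabla_a^{1+\kappa n},\qquad D_{(n_1,\dots,n_r)}:=D_{n_1}\cdots D_{n_r},\qquad\delta:=\nabla_a^\kappa,\qquad\boxdot:=K_bO .
\]
Then $D_n\delta\alpha=D_{n+1}\alpha$. The value of $D_n\alpha$ depends only on the values of $\alpha$ at the sites of the $b$-successors. Hence, for $\nu\in\Nat^r$,
\begin{equation}\label{eq.local}
\boxdot^r(\alpha\lra\alpha')\text{ entails }D_\nu\alpha\lra D_\nu\alpha',\qquad\boxdot^r\neg\alpha\text{ entails }\neg D_\nu\alpha .
\end{equation}

We use variables $p_q,p'_q$ for each state $q$, and auxiliary variables $e,e',e^*,f,g,h$. Let $U$ be $\Cw f$ in the transitive case and $OK_a\Cw f$ in the symmetric case. For variables $p,p'$ and $\LCw$-formulas $\alpha,\alpha'$, put
\begin{align*}
\Mul_r(p,\alpha)&:=O\bigl((\alpha\wedge\boxdot^r(p\lra f))\vee(\neg\alpha\wedge\boxdot^r\neg p)\bigr),\\
\Prd_r(p,\alpha;p',\alpha')&:=\Cw g\wedge K_b\bigl(U\wedge\nabla_ah\wedge\Mul_r(g,h)\wedge\Mul_r(p,\alpha)\wedge\Mul_r(p',\alpha')\bigr).
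\end{align*}

\begin{lemma}\label{le.prod}
If $x\vDash\Prd_r(p,\alpha;p',\alpha')$, there is a set $Y\subseteq\Nat^r$ such that, for all $n\in\Nat$ and $\nu\in\Nat^r$,
\[
x\vDash D_nD_\nu p\iff x\vDash D_n\alpha\text{ and }\nu\in Y,
\]
and likewise for $p',\alpha'$, with the same $Y$.
\end{lemma}

\begin{proof}
Let $y\in R_b(x)$. By $U$, all sites of $y$ have the same $f$-trace. This is clear in the transitive case. In the symmetric case, $\Cw f$ holds at the end of every $a$-path of even length from $y$, including $y$ itself. So the $a$-successors of $y$ have equal traces, and so do consecutive sites along an $a$-path.

Let $Y_y$ be the set of those $\nu$ for which $D_\nu f$ holds at the sites of $y$. By $\Mul_r(p,\alpha)$ and~\eqref{eq.local}, on these sites $D_\nu p$ agrees with $\alpha$ if $\nu\in Y_y$, and is false otherwise. Thus
\[
y\vDash\nabla_a^{1+\kappa n}D_\nu p\iff y\vDash\nabla_a^{1+\kappa n}\alpha\text{ and }\nu\in Y_y ,
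\]
and similarly for $p',\alpha'$ and for $g,h$. As $y\vDash\nabla_ah$, we get $Y_y=\{\nu\mid y\vDash\nabla_aD_\nu g\}$. Since $x\vDash\Cw g$, this set does not depend on $y$. The claim follows.
\end{proof}

For guesses we need to express that a number exists. For $C\subseteq\G$, let $Z_C(p):=\bigwedge_{c\notin C}K_c(\neg p\wedge\Cw p)$. It entails that no word in the $p$-trace begins with a letter outside $C$. Define
\[
\Ev:=\begin{cases}
\neg\Cw e\wedge Z_{\{b\}}(e)\wedge K_b\bigl(\neg e\wedge Z_{\{a,b\}}(e)\wedge K_aZ_{\{a\}}(e)\bigr)&(\kappa=1),\\[3pt]
\hat K_bO\neg e\wedge\hat K_b\Bigl(\neg\Cw e^*\wedge O\bigl((e\lra e^*)\wedge Z_{\{a\}}(e^*)\wedge K_a(\neg e^*\wedge Z_{\{a\}}(e^*))\bigr)\Bigr)&(\kappa=2).
\end{cases}
\]

\begin{lemma}\label{le.ev}
If $x\vDash\Ev$, then $x\vDash D_ne$ for some $n$.
\end{lemma}

\begin{proof}
Note that if $st\in\tau_p(w)$, then $t\in\tau_p(v)$ for some $v$ reached from $w$ along $s$.

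In the transitive case, take a shortest nonempty word in $\tau_e(x)$. It has the form $bt$, with $t\in\tau_e(y)$ for some $y\in R_b(x)$. Here $t\neq\epsilon$, since $y\nvDash e$. By transitivity $\nabla_b\nabla_b\gamma$ entails $\nabla_b\gamma$, so by minimality $t$ does not begin with $b$. Hence it begins with $a$. All sites of $y$ satisfy $Z_{\{a\}}(e)$, so $t$ is a power of $a$.

In the symmetric case, let $y$ witness the second conjunct, and take a nonempty word in $\tau_{e^*}(y)$. Every world $a$-reachable from $y$, including $y$, satisfies $Z_{\{a\}}(e^*)$. So the word is some $a^k$. Paths of even length end in $\neg e^*$-worlds, so $k$ is odd. As $e$ and $e^*$ agree on the sites of $y$, we have $y\vDash\nabla_a^ke$. The witness of the first conjunct falsifies $\nabla_a^ke$. Hence $x\vDash\nabla_b\nabla_a^ke$.
\end{proof}

To an instruction $I=(q,\mathit{op},j,q')$ we assign formulas $\alpha,\alpha',\sigma$ as follows.
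\begin{center}
\begin{tabular}{lccc}
\toprule
$\mathit{op}$&$\alpha$&$\alpha'$&$\sigma$\\
\midrule
inc&$\delta e$&$e$&$\top$\\
dec&$e$&$\delta e$&$\neg D_0e$\\
zero&$e$&$e$&$\boxdot\neg\delta e$\\
guess&$e'$&$e$&$\Ev$\\
\bottomrule
\end{tabular}
\end{center}
The machine is described by the positive formula $\theta$:
\begin{align*}
\Cell_I:={}&\boxdot^3\bigwedge_{q''\neq q}\neg p_{q''}\ \wedge\ \boxdot^{j-1}\bigl(\Prd_{3-j}(p_q,\alpha;p'_{q'},\alpha')\wedge\sigma\bigr),\\
\theta:={}&\bigwedge_q(\Cw p_q\wedge\Cw p'_q)\ \wedge\ \hat K_bK_a\boxdot^3\bigwedge_q(p_q\lra p'_q)\\
&\wedge\ \hat K_b\Bigl(\nabla_aD_{(0,0,0)}p_{q_0}\wedge\hat K_a\boxdot^3\bigwedge_q\neg p'_q\wedge K_a\bigl(\boxdot^3\bigwedge_q\neg p_q\vee\bigvee_I\Cell_I\bigr)\Bigr).
\end{align*}

\subsection{From a Model to a Run}

\begin{proposition}\label{prop.sound}
If $\theta$ is satisfiable, the machine has an infinite run from $(q_0,0,0,0)$.
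\end{proposition}

\begin{proof}
Let $u'$ and $u$ witness the first and the second displayed $\hat K_b$ of $\theta$. For $\bar n\in\Nat^3$, the formulas $\nabla_aD_{\bar n}p_q$ and $\nabla_aD_{\bar n}p'_q$ agree at $u'$, by~\eqref{eq.local}. By the first conjunct of $\theta$, each has the same value at $u$ as at $u'$. Let $X$ be the set of configurations $(q,\bar n)$ for which they are true at $u$. It contains the initial configuration. We show that every member of $X$ has a successor in $X$.

Let $(q,\bar n)\in X$. Some $x\in R_a(u)$ satisfies $D_{\bar n}p_q$. By~\eqref{eq.local}, $x\vDash\Cell_I$ for an instruction $I=(q,\mathit{op},j,q')$ starting in $q$. Write $\bar n=(\mu,n,\nu)$, with $n$ in position $j$. Let $T$ be the set of worlds over which $\boxdot^{j-1}$ quantifies at $x$. Some member of $T$ satisfies $D_nD_\nu p_q$, and hence $D_n\alpha$ by Lemma~\ref{le.prod}. So $\sigma$ gives $n>0$ for \emph{dec} and $n=0$ for \emph{zero}.

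For \emph{inc}, \emph{dec} and \emph{zero}, let $n'$ be $n+1$, $n-1$ and $0$, respectively. Then $D_n\alpha$ and $D_{n'}\alpha'$ are the same formula. For \emph{guess} we have $T=\{x\}$, and Lemma~\ref{le.ev} gives $n'$ with $x\vDash D_{n'}\alpha'$. In all cases, Lemma~\ref{le.prod} shows that $D_nD_\nu p_q$ and $D_{n'}D_\nu p'_{q'}$ agree throughout $T$. By~\eqref{eq.local}, $x\vDash D_{(\mu,n',\nu)}p'_{q'}$.

The witness of $\hat K_a\boxdot^3\bigwedge_q\neg p'_q$ falsifies this formula. So $u\vDash\nabla_aD_{(\mu,n',\nu)}p'_{q'}$, and the successor configuration $(q',\mu,n',\nu)$ lies in $X$.
\end{proof}

\subsection{From a Run to a Model}

A \emph{line} is a frame for agent $a$ with \emph{origin} $0$. In the transitive case it is $(\Nat,<)$, and its sites are the positive numbers. In the symmetric case it is $\mathbb Z$ with edges between consecutive integers, and its sites are the odd numbers. A \emph{fork} consists of two lines and a \emph{hub}, with a $b$-edge from the hub to each origin. Let $S$ be the set of sites of both lines. As on the binary trees of~\cite{FGKSV}, $\nabla$ acts as addition modulo $2$ at a point with two successors.

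\begin{lemma}\label{le.fork}
There are sets $E_n\subseteq S$ such that $S\cap\delta E_0=\emptyset$, $S\cap\delta E_{n+1}=E_n$, and the hub satisfies $D_kE_n$ iff $k=n$.
\end{lemma}

\begin{proof}
In the transitive case, let $E_n$ consist of $1,\dots,n+1$ in the first line and $1,\dots,n$ in the second. On sites, $\nabla_a\{1,\dots,k\}$ is $\{1,\dots,k-1\}$.

In the symmetric case, all $E_n$ lie in the first line. A site $z$ belongs to $\delta E$ iff exactly one of $z-2$ and $z+2$ belongs to $E$. Let $E_0:=1+4\mathbb Z$. Let $E_{n+1}$ be the unique set of sites that omits $1$ and $-1$ and satisfies $S\cap\delta E_{n+1}=E_n$.

In both cases the hub satisfies $D_0E_n$ iff $n=0$. The last claim follows, as $D_k=D_0\delta^k$.
\end{proof}

\begin{proposition}\label{prop.complete}
If the machine has an infinite run from $(q_0,0,0,0)$, then $\theta$ is satisfiable.
\end{proposition}

\begin{proof}
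\emph{The frame.} A \emph{cell} has a fork of level 1, each site of which is the hub of a new fork of level 2, each site of which is the hub of a new fork of level 3. We identify the sites of level $j$ with $S^j$. Take one cell for each step of the run, one \emph{initial} cell and one \emph{empty} cell. Add a world $u$ with $a$-edges to their level-1 hubs. Take a second copy of all this, with $u'$ in place of $u$, and a root $w$ with $b$-edges to $u$ and $u'$.

In the symmetric case, add the converse of every edge. In the transitive case, add $b$-loops at $u$, at $u'$ and at all origins. Next, whenever one of these worlds has no $c$-successor, give it a fresh one, called a \emph{pendant}. Close the relations under symmetry or transitivity, respectively, and give each pendant a loop for every agent for which it still lacks a successor. Transitive closure only adds edges from $u$ and $u'$ to the $a$-pendants of their level-1 hubs. The resulting frame is in the required class, and at a hub $\boxdot$ quantifies exactly over the sites of its fork.

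\emph{The valuation.} Variables are false unless stated otherwise. For $\bar n\in\Nat^3$, put $P(\bar n):=E_{n_1}\times E_{n_2}\times E_{n_3}$. In the initial cell, $p'_{q_0}$ holds on $P(0,0,0)$. Consider the cell of a step from $(q,\bar n)$ to $(q',\bar n')$, made by an instruction $I$ on counter $j$. There:
\begin{itemize}
\item $p_q$ holds on $P(\bar n)$, and $p'_{q'}$ holds on $P(\bar n')$;
\item $f$ holds at $(z_1,z_2,z_3)\in S^3$ iff $z_l\in E_{n_l}$ for both $l\neq j$;
\item $h$ holds at the point $1$ of every line of level $j$, and $g$ holds at the $f$-points for which $z_j$ is such a point;
\item unless $I$ is a guess, $e$ holds on $E_{\max(n_j,n'_j)}$ in every fork of level $j$;
\item if $I$ is a guess, then $e'$ holds on $E_{n_1}$ and $e$ on $E_{n'_1}$ in the fork of level 1; in the symmetric case, $e^*$ holds on $E_{n'_1}$ and on its copy in the second line.
\end{itemize}
Below $u'$ we use the same valuation, except that each $p'_q$ is given the extension of $p_q$.

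\emph{Traces.} All formulas $\nabla_c\gamma$ fail at a world with a single $c$-successor. This applies to pendants for every $c$, to level-1 hubs for $c\neq b$, and to $u$, $u'$ and the non-sites of lines for $c\neq a$. Induction on words now gives two facts about any variable $p$.
\begin{itemize}
\item[(T1)] The $p$-trace of an origin, or of a level-1 hub, depends only on the extension of $p$ in the part of the cell that hangs from it. It is empty if that extension is empty.
\item[(T2)] Suppose that the sites of a line agree among themselves, and so do its non-sites, on $p$ and on all $\nabla_{cs}p$ with $c\neq a$. Then all $\nabla_{as}p$ fail throughout the line.
\end{itemize}
For (T2), note that the $a$-successors of a point of a line are either all sites or all non-sites.

\emph{The cells.} We check $\Cell_I$ at the level-1 hub of a step cell below $u$. Its first conjunct is clear. Let $x$ be a hub of level $j$. The three $\Mul$-formulas and $\nabla_ah$ hold at the two origins of $x$, by the valuation and Lemma~\ref{le.fork}. The variable $f$ has the same extension at and below each site of this fork. By (T1) and (T2), the non-sites of its lines have empty $f$-trace. This gives $U$.

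Exchanging the two lines of a fork of level $j$ preserves $g$. So by (T1), all $\nabla_{bs}g$ fail at all hubs of level $j$. For $j=1$ this already gives $x\vDash\Cw g$. For $j>1$, apply (T2) to the line containing $x$ as well.

For \emph{dec} and \emph{zero}, the formula $\sigma$ holds by Lemma~\ref{le.fork}. For \emph{guess}, that lemma gives $x\vDash D_{n'_1}e$. So $\neg\Cw e$ holds at $x$ and, in the symmetric case, $\neg\Cw e^*$ holds at the first origin, while $O\neg e$ holds at the second. With one exception, the $Z$-formulas inspect only pendants and origins of level 2, whose $e$- and $e^*$-traces are empty. The exception is in the symmetric case, where the first origin sees $x$. But the $e^*$-trace of $x$ is empty too, because $e^*$ has the same extension in both lines. The remaining conjuncts of $\Ev$ are immediate from the valuation.

\emph{The root.} All other $a$-successors of $u$ satisfy $\boxdot^3\bigwedge_q\neg p_q$. The hub of the empty cell satisfies $\boxdot^3\bigwedge_q\neg p'_q$ and falsifies $D_{(0,0,0)}p_{q_0}$. By Lemma~\ref{le.fork}, the latter formula holds at the hub of the cell of the first step. So $u$ witnesses the last conjunct of $\theta$. Clearly $u'$ witnesses the one before it.

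By (T1), the trace of $p_q$ or $p'_q$ at $u$ or $u'$ depends only on the set of extensions that the variable has in the cells below. In all four cases this set is
\[
\{\emptyset\}\cup\{P(\bar n)\mid(q,\bar n)\text{ occurs in the run}\},
\]
because every configuration of the run is the source of a step, and is either initial or the target of a step. Finally, $w$ has a single successor for each agent other than $b$. Hence $w\vDash\Cw p_q\wedge\Cw p'_q$ for all $q$, and $w\vDash\theta$.
\end{proof}

Props.~\ref{prop.sound} and~\ref{prop.complete} and Lemma~\ref{le.positive} prove Theorem~\ref{th.hard}. With Theorems~\ref{th.serial} and~\ref{th.eucl} and the remarks of Section~\ref{sec.def}, this completes the proof of Theorem~\ref{th.main}.

\section{Conclusion and Future Work}\label{sec.concl}

For a finite group of at least two agents, the logic of $\Kw_i$ and $\Cw$ over a class of the modal cube is either decidable or $\Pi^1_1$-complete. It is therefore recursively axiomatizable exactly when the class is none of $\cl{K4}$, $\cl{KD4}$, $\cl{KB}$ and $\cl{KDB}$. In those four classes the language can impose a condition along arbitrarily long paths of one agent, and two agents then suffice to describe computations.

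Several questions remain. Our positive results give decision procedures, but not Hilbert-style systems or tight complexity bounds; both would be especially welcome for $\cl{KD45}$. Our lower bound uses two agents, so it does not cover the single-agent symmetric case. Finally, we have not treated the operators $\mathit{Cw}_{31}$ and $\mathit{Cw}_{32}$ of~\cite{FGKSV}, which iterate `everyone knows whether'.

\end{document}
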